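# Single-pivot facets and the number of facets of the triplet polytope for the single row facility layout problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Single row facility layout problem; Betweenness; Cut polytope; Valid inequality; Facet

## Abstract

The single row facility layout problem (SRFLP) asks for an order of $n$ departments on a line that minimizes a weighted sum of distances. Amaral's triplet formulation has one variable for each statement "$k$ lies between $i$ and $j$", and we call $k$ the pivot of that variable. Sanjeevi and Kianfar proved that a family of fewer than $n3^n$ inequalities, each with a single pivot, defines facets of the triplet polytope. We strengthen their theorem in two ways. For $n\ge4$, we prove that a single-pivot inequality is facet-defining if and only if it defines a facet of the cut polytope on the other $n-1$ departments and is not a perimeter inequality. We then prove that the triplet polytope has $n^{(2/3+o(1))n^3}$ facets as $n\to\infty$. Consequently, almost every facet needs all but $o(n)$ of the departments as pivots. The facets in the lower bound come from an existence argument and are not given in closed form.

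## 1. Introduction

An instance of the single row facility layout problem (SRFLP) consists of departments $N=\{1,\dots,n\}$, their lengths, and a traffic intensity $c_{ij}$ for each pair. A permutation $\pi$ places the departments side by side on a line. If $z^\pi_{ij}$ is the resulting distance between the centers of $i$ and $j$, the problem is

$$\min_\pi\sum_{i<j}c_{ij}z^\pi_{ij}.$$

It models the layout of rooms and of storage locations [18,21], and it contains the NP-hard minimum linear arrangement problem.

Amaral [1] formulated the SRFLP with binary variables that record which department lies between which two others. His formulation remains a leading integer programming model for the problem [17]. The convex hull of its feasible points is the *triplet polytope*. Sanjeevi and Kianfar [20] showed that this polytope has dimension $n(n-1)(n-2)/3$. Their main theorem is that Amaral's inequalities, given in (2) below, define facets, and they proposed the search for further facets. Oswald and Reinelt [16] had studied facets of the betweenness polytope in connection with the consecutive ones problem. Caprara et al. [8] used betweenness variables for minimum linear arrangement.

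The link between layouts and cuts is well established. Amaral and Letchford [2] used it for the distance polytope, and Buchheim et al. [7] for quadratic linear ordering. The closest analogue of our first result is due to Letchford et al. [14, Proposition 4.4], who turn facets of the cut cone into facets of a polyhedron of line metrics.

Much less is known about the total number of facets. A $D$-dimensional 0/1 polytope has $O((D-2)!)$ facets [11], which gives the upper bound $n^{(1+o(1))n^3}$ for the triplet polytope. Superexponential lower bounds are known for random 0/1 polytopes [5,13]. Castillo and Ferroni [9] recently used hypersimplices and permutohedra to construct 0/1 polytopes with at least $(D-\lceil2\log_2D\rceil-1)!$ facets, for $D\ge10$. These constructions give no lower bound for the triplet polytope, and we know of no earlier result on the growth rate of its number of facets.

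In this paper, we first decide, for $n\ge4$, which inequalities with a single middle department, or *pivot*, define facets (Theorem 3). They are exactly the facet-defining inequalities of a cut polytope, with one family of exceptions. This contains the main theorem of [20]. We then go beyond a single pivot and prove that the number of facets is

$$n^{(2/3+o(1))n^3}\qquad(n\to\infty),$$

with matching lower and upper bounds (Theorem 12). It follows that, for fixed $\varepsilon>0$, only a vanishing fraction of the facets can be written with at most $(1-\varepsilon)n$ pivots (Corollary 13).

Several tools in the count are borrowed. We use characters on subcubes in the triangular manner of Lindström's coin-weighing constructions [15]. We also use Freudenthal's triangulation [12], hypermetric inequalities [10], and the device of realizing a prescribed 0/1 structure on a face, as in [6]. Orderings of coordinates supply a factorial factor, as permutohedra do in [9]. The upper bound combines Bárány's volume argument (see [22]) with Maurey's sampling argument [19].

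Section 2 recalls the polytope and its inequalities. Section 3 treats a single pivot. In Section 4 we construct a face of the polytope, which we use in Section 5 to count facets. Section 6 contains closing remarks.

## 2. Triplet polytope, pivots and valid inequalities

We follow the notation of [20] and assume $n\ge4$. For a permutation $\pi$ and distinct $i,j,k\in N$, let $\lambda^\pi_{ijk}=1$ if $k$ lies between $i$ and $j$, and $\lambda^\pi_{ijk}=0$ otherwise. The symbols $\lambda_{ijk}$ and $\lambda_{jik}$ denote the same variable, and the same convention applies to coefficients. Let $P^1$ be the set of all $\lambda^\pi$. We work with $conv(P^1)$. The other two versions of the triplet polytope in [1,20] are affinely isomorphic to it, so they have the same number of facets.

By [20, Theorem 2], the affine hull of $P^1$ is given by

$$\lambda_{ijk}+\lambda_{ikj}+\lambda_{jki}=1\qquad i<j<k,\tag{1}$$

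and has dimension $n''=n(n-1)(n-2)/3$. Let $d\in N$, and let $S_1,S_2\subseteq N\setminus\{d\}$ be disjoint with $|S_1|=|S_2|+1\ge2$. Theorem 7 of [20] states that

$$\sum_{\{p,q\}\subseteq S_1}\lambda_{pqd}+\sum_{\{p,q\}\subseteq S_2}\lambda_{pqd}-\sum_{p\in S_1,\,q\in S_2}\lambda_{pqd}\le0\tag{2}$$

defines a facet. The case $|S_1|=2$ is a *triangle inequality*. Also valid are the *perimeter inequalities*

$$\lambda_{ijd}+\lambda_{jkd}+\lambda_{ikd}\le2.\tag{3}$$

The *pivot* of $\lambda_{ijk}$ is $k$. The pivots of an inequality are those of the variables that have nonzero coefficients in it.

For fixed $d$, the vector $(\lambda^\pi_{ijd})_{i,j}$ is the incidence vector of the cut that separates the departments left of $d$ from those right of $d$. Every cut of $N\setminus\{d\}$ arises in this way. The projection of $conv(P^1)$ onto these variables is therefore the cut polytope of the complete graph on $N\setminus\{d\}$. We denote it by $CUT_d$. It is full dimensional [4].

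**Lemma 1.** *If an inequality defines a facet of a polytope and involves only the variables in a set $E$, then it defines a facet of the projection of the polytope onto $E$.*

**Proof.** It defines a proper face of the projection. If this face were strictly contained in another proper face, the same would hold for their preimages. □

## 3. Facets with a single pivot

In this section, we characterize the facet-defining inequalities with one pivot. We write $g(\pi)$ for $g(\lambda^\pi)$. The following lemma is the exchange argument behind [20, Lemma 1].

**Lemma 2.** *Let $g=g_0+\sum g_{ijk}\lambda_{ijk}$, fix distinct $x,y\in N$, and put $w(h)=g_{hyx}-g_{hxy}$. For every permutation $\pi^1xy\pi^2$,*

$$g(\pi^1xy\pi^2)-g(\pi^1yx\pi^2)=\sum_{h\in\pi^1}w(h)-\sum_{h\in\pi^2}w(h).$$

**Proof.** Only the triples $\{x,y,h\}$ are affected by the exchange. Their middle element changes from $x$ to $y$ if $h\in\pi^1$, and from $y$ to $x$ if $h\in\pi^2$. □

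**Theorem 3.** *Let $n\ge4$ and $d\in N$. The inequality*

$$\sum_{\{i,j\}\subseteq N\setminus\{d\}}a_{ij}\lambda_{ijd}\le a_0\tag{4}$$

*defines a facet of $conv(P^1)$ if and only if it defines a facet of $CUT_d$ and is not a positive multiple of an inequality (3).*

**Proof.** If (4) defines a facet of $conv(P^1)$, it defines a facet of $CUT_d$ by Lemma 1. To exclude (3), observe that by (1) its slack equals

$$(\lambda_{dji}+\lambda_{dki}-\lambda_{jki})+(\lambda_{dij}+\lambda_{dkj}-\lambda_{ikj})+(\lambda_{dik}+\lambda_{djk}-\lambda_{ijk}).$$

Each bracket is the slack of a triangle inequality. So the face defined by (3) lies in the proper face on which the first bracket vanishes. The inclusion is strict, as a permutation beginning with $d,j,i,k$ shows. Hence (3) does not define a facet.

Conversely, suppose that (4) satisfies both conditions. It then defines a proper face of $conv(P^1)$. Let $g$ be an affine function that vanishes on this face.

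Take distinct $x,y,z\ne d$. Some cut satisfying (4) at equality has $x,y,z$ on the same side. Otherwise the facet of $CUT_d$ would lie in the hyperplane $\lambda_{xyd}+\lambda_{yzd}+\lambda_{xzd}=2$, and (4) would be a positive multiple of (3). Place this side to the left of $d$. We obtain a sequence $\pi$, containing $d$, such that $zxy\pi$, $zyx\pi$, $xyz\pi$ and $yxz\pi$ all satisfy (4) at equality. Lemma 2 gives

$$w(z)-\sum_{h\in\pi}w(h)=0,\qquad -w(z)-\sum_{h\in\pi}w(h)=0.$$

Thus $w(z)=0$. This holds for every $z\notin\{x,y,d\}$, so either equation also gives $w(d)=0$.

We have shown that $g_{hyx}=g_{hxy}$ whenever $x,y\ne d$. In a triple avoiding $d$, all three coefficients are therefore equal. In a triple containing $d$, the two coefficients with pivot other than $d$ are equal. After subtracting multiples of the equations (1), $g$ involves only variables with pivot $d$. It vanishes on a facet of the full-dimensional polytope $CUT_d$, so it is a multiple of the slack of (4). Hence the face has dimension $n''-1$. □

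Every known facet of the cut polytope other than (3) now yields a facet of the triplet polytope; see [10] for many families. The simplest example removes the balance condition from (2).

**Corollary 4.** *Let $S_1,S_2\subseteq N\setminus\{d\}$ be disjoint, with $|S_1|\ge|S_2|$ and $|S_1|+|S_2|\ge3$ odd. Unless $(|S_1|,|S_2|)=(3,0)$, inequality (2) with right-hand side $\big((|S_1|-|S_2|)^2-1\big)/4$ defines a facet of $conv(P^1)$.*

**Proof.** These are the switchings of the odd clique inequalities, which define facets of the cut polytope of a complete graph [4]. Apply Theorem 3. □

## 4. A face of the triplet polytope

In this section, we construct the face on which the lower bound rests. From now on $n$ is sufficiently large, and logarithms are to base 2.

The plan is to choose about $n^3/3$ coefficients of an inequality, each in $n^{2-o(1)}$ ways. Most departments are divided into groups. A small number of auxiliary departments simulate a circuit, which moves three groups at a time so as to read off a batch of coefficients. The circuit also has test modes. These will prevent one facet from accounting for too many choices.

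### 4.1. Markers, switches and items

Divide $N$ into *markers* $c_0,\dots,c_R$, *switches* and *items*. A permutation is *regular* if the markers appear in this order from left to right, every item lies between $c_0$ and $c_R$, and no switch does.

*Bin* $t$ is the space between $c_{t-1}$ and $c_t$. Let $\iota_{zt}$ be 1 if item $z$ is in bin $t$, and 0 otherwise. The *value* $\xi_a$ of a switch $a$ is 0 if it is left of $c_0$, and 1 if it is right of $c_R$. We call a function *affine on a face* if it agrees with an affine function of $\lambda$ at all vertices of that face.

**Lemma 5.** *The vectors of the regular permutations are the vertices of a face $F_0$ of $conv(P^1)$. The functions $\xi_a$, $\xi_a\xi_{a'}$, $\iota_{zt}$ and $\iota_{zt}\xi_a$ are affine on $F_0$. Any collection of conditions of the forms*

$$\xi_a=1,\qquad \xi_a\le\xi_{a'},\qquad \xi_a=1-\xi_{a'},\qquad \xi_{a''}=\xi_a\xi_{a'},\qquad \iota_{zt}=\xi_a\xi_{a'}$$

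*selects the vertices of a face of $F_0$.*

**Proof.** Reversing a permutation does not change its vector. Up to reversal, regularity means that $\lambda_{c_{t-1}c_{t+1}c_t}=1$ for $0<t<R$, that $\lambda_{c_0c_Rz}=1$ for all items, and that $\lambda_{c_0c_Ra}=0$ for all switches. These equations define a face.

Let $\tau_{zt}$ indicate that $z$ is right of $c_t$. Then $\tau_{z0}=1$, $\tau_{zt}=\lambda_{c_0zc_t}$ for $t\ge1$, and $\xi_a=\lambda_{c_0ac_1}$. Moreover, for $a\ne a'$,

$$\iota_{zt}=\tau_{z,t-1}-\tau_{zt},\qquad 2\xi_a\xi_{a'}=\xi_a+\xi_{a'}-\lambda_{aa'c_0},\qquad 2\tau_{zt}\xi_a=\tau_{zt}+\xi_a-\lambda_{zac_t}.$$

This proves the second claim.

The first three conditions state that $1-\xi_a$, $\xi_a(1-\xi_{a'})$ and $(\xi_a+\xi_{a'}-1)^2$ vanish, respectively. These functions are nonnegative and affine on $F_0$. For a condition $y=\xi_a\xi_{a'}$, first pass to the face on which $y(1-\xi_a)$ and $y(1-\xi_{a'})$ vanish. There $\xi_a\xi_{a'}-y$ is nonnegative and affine, and we pass to its zero set. Finally, an intersection of faces is a face. □

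### 4.2. Groups and patterns

Put

$$\omega=\lceil(\log n)^{2/3}\rceil,\quad r=\lfloor\log n\rfloor-\omega,\quad q=\lfloor r/2\rfloor-\omega,\quad J=2q,\quad b=2^J,$$

and let $I=\{0,1\}^{r-\omega}$ and $m=|I|$. Both $\log b$ and $\log m$ equal $\log n-O(\omega)$. Throughout, $j$ ranges over $0,\dots,J-1$.

Among the items are $p=\lfloor(n-n/\log n)/2^r\rfloor$ disjoint *groups* $G_1,\dots,G_p$ of size $2^r$. We identify each group with $\{0,1\}^r=I\times\{0,1\}^\omega$. Note that $p\to\infty$, $p\le2^{\omega+1}$ and $p2^r=(1-o(1))n$.

For a set $S$ of coordinates of a cube $\{0,1\}^s$, let $\chi_S(x)=(-1)^{\sum_{h\in S}x(h)}$ and $\chi_S(V)=\sum_{x\in V}\chi_S(x)$. If $S\ne\emptyset$, then $\chi_S$ sums to zero over the cube. An *$S$-cell* is a subcube obtained by fixing the coordinates in $S$. It is *even* if $\chi_S=1$ on it. For $S\neq\emptyset$ there are $2^{|S|-1}$ even $S$-cells, which we order lexicographically. If $V$ is a union of $e$ even $S$-cells, then

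$$\chi_S(V)=e\,2^{s-|S|},\qquad\chi_{S'}(V)=0\quad\text{for }S'\not\subseteq S.\tag{5}$$

A *pattern* is a tuple $\kappa=(X,Y,Z,S_X,S_Y,S_Z)$ in which

- $X,Y,Z$ are distinct groups, and $Z$ has the largest index of the three;
- $S_X,S_Y\subseteq\{1,\dots,r\}$ each have at least $q+2$ elements;
- $S_Z\subseteq\{1,\dots,\omega\}$ has at least $\omega/3$ elements.

Its *level* is $\ell(\kappa)=|S_X|+|S_Y|+|S_Z|$. Since $\omega/\sqrt r\to\infty$, Chebyshev's inequality shows that the size conditions exclude only a vanishing fraction of the sets. So the number $M$ of patterns satisfies

$$mM=(1-o(1))\,2\binom p3\,2^{3r}=\left(\tfrac13-o(1)\right)n^3.\tag{6}$$

A pattern determines the following sets.

- $X_0,\dots,X_{J-1}\subseteq\{0,1\}^r$ are disjoint. The set $X_j$ is the union of the first $2^{\lfloor j/2\rfloor}$ even $S_X$-cells not used by the earlier sets.
- $Y_j\subseteq\{0,1\}^r$ is the union of the first $2^{\lceil j/2\rceil}$ even $S_Y$-cells, and $Y_{-1}=\emptyset$.
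- $Z_j\subseteq\{0,1\}^\omega$ is the $(j+1)$-th even $S_Z$-cell.

There are enough cells, because $\sum_j2^{\lfloor j/2\rfloor}<2^{q+1}$ and $J\le2^{\omega/3-1}$.

We write a pattern as a binary word of length $2r+O(\omega)$, and cut the word into three pieces of length at most $\frac34\log n$. The pattern is then identified by three integers $\kappa_1,\kappa_2,\kappa_3\in\{1,\dots,H\}$, where $H=\lceil n^{3/4}\rceil$. We reserve $H$ further items $z_1,\dots,z_H$, called *address items*.

### 4.3. States

We use two kinds of *free bits*. The first kind are $\beta_{ij}$, for $i\in I$ and $0\le j<J$. They are the binary digits of

$$u_i=\sum_j2^j\beta_{ij}\in\{0,\dots,b-1\}.$$

The second kind are *helper bits*. For each $h=1,\dots,r-\omega$ there is a set $W_h$ of $24J$ of them. They carry weights $w_a$, and each value $\pm2^j$ occurs twelve times in $W_h$. Writing $\xi_a$ for the value of bit $a$, put

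$$D_h=\sum_{i\in I}(-1)^{i(h)}u_i,\qquad V_h=\sum_{a\in W_h}w_a\xi_a,\qquad L_h=D_h+V_h.$$

A *mode* $\mu$ is of one of two types.

- The *main mode* allows all $\beta_{ij}$ and no helper bits.
- A *test mode* $(h,i,j,i',j')$, where $i(h)=0$ and $i'(h)=1$, allows $\beta_{ij}$, $\beta_{i'j'}$ and the bits in $W_h$. We call it an *$h$-test*.

A *state* $(\kappa,\mu,\xi)$ consists of a pattern, a mode, and an assignment $\xi$ of the free bits in which every bit not allowed by $\mu$ is zero.

From left to right, the bins are as follows. First come four bins $B^Y_j,B^-_j,B^X_j,B^+_j$ for each $j=0,\dots,J-1$ in turn. They are followed by three bins $B^X_*,B^Y_*,B^Z_*$, one *home bin* for each group, $H$ *address bins*, and one *spare bin*. A state places the items by these rules.

1. The items of $X$ in $X_j$ go to $B^X_j$. The rest of $X$ goes to $B^X_*$.
2. An item $(i,v)$ of $Z$ with $v\in Z_j$ goes to $B^-_j$ if $\beta_{ij}=0$, and to $B^+_j$ if $\beta_{ij}=1$. The rest of $Z$ goes to $B^Z_*$.
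3. In the main mode, the items of $Y$ in $Y_j\setminus Y_{j-1}$ go to $B^Y_j$, and the rest of $Y$ goes to $B^Y_*$. In a test mode, $Y$ goes to its home bin.
4. Every other group goes to its home bin.
5. The item $z_{\kappa_1}$ goes to address bin $\kappa_2$. All remaining items go to the spare bin.

Next we describe a circuit of NOT gates and two-input AND gates. Its inputs are the free bits and a *control word* of $O(\log n)$ bits, which lists $\kappa$ and $\mu$ in a fixed format. We write $[\,\cdot\,]$ for the truth value of a statement. The *control gates* depend only on the control word. They compute the constants 0 and 1 and the following statements, for all values of the indices.

- The control word encodes a pair $(\kappa,\mu)$; the mode $\mu$ allows the bit $a$.
- $\mu$ is main; $\mu$ is an $h$-test; $\ell(\kappa)=\ell$.
- $\kappa_1=t$; $\kappa_1\ne t$; $\kappa_2=t$; $\mu$ is main and $\kappa_3=t$.
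- For a group $G$: $G=X$; $G=Z$; $G=Y$ and $\mu$ is main; $G$ goes to its home bin.
- For $x\in\{0,1\}^r$: $x\in X_j$; $x\in Y_j\setminus Y_{j-1}$; $x\in I\times Z_j$; and, for each of these three families of sets, $x$ belongs to no member of the family.

Each statement can be decided in time polynomial in $\log n$. By the standard simulation of algorithms by circuits [3, Theorem 6.6], each needs $(\log n)^{O(1)}$ gates.

The remaining gates are the *data gates*

$$1-\beta_{ij},\qquad\beta^\ell_{ij}=[\ell(\kappa)=\ell]\,\beta_{ij},\qquad[(i,v)\in I\times Z_j]\,\beta_{ij},\qquad[(i,v)\in I\times Z_j]\,(1-\beta_{ij}).$$

For a given pattern, each data gate is identically zero, a free bit, or the negation of a free bit. Which of these holds does not depend on the mode.

We take one switch for each input and each gate. The switches, markers and address items number $(2^r+H)(\log n)^{O(1)}=o(n/\log n)$, so enough departments lie outside the groups. Any departments left over are items, covered by rule 5.

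A regular permutation *realizes* a state if its switch values are those of the circuit and its items obey rules 1–5. The order inside a bin is unrestricted, and so is the order of the switches on either side.

**Lemma 6.** *The vectors of the permutations that realize states are the vertices of a face $F$ of $conv(P^1)$. Every polynomial of degree at most two in the switch values is affine on $F$. So is the indicator $1_\kappa$ of the main states with pattern $\kappa$.*

**Proof.** We use Lemma 5 to impose the gate equations, to force the control word to be a valid encoding, and to impose $\xi_a\le[\mu\text{ allows }a]$ for each free bit.

Rules 1–5 express every $\iota_{zt}$ as a product of two switch values. For an item of a group $G$, one factor says which role $G$ plays, and the other says where the item goes in that role. For instance, the item $(i,v)$ of $G$ is in $B^+_j$ exactly when $[G=Z]$ and the data gate $[(i,v)\in I\times Z_j]\beta_{ij}$ both equal 1. The item $z_t$ is in address bin $t'$ exactly when $[\kappa_1=t][\kappa_2=t']=1$, and in the spare bin exactly when $[\kappa_1\ne t]=1$. The constant gates cover the remaining cases. Lemma 5 imposes all these conditions as well.

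For a fixed pattern with address $(t,t',t'')$, its indicator is the product of the indicator that $z_t$ is in address bin $t'$ and the switch value $[\mu\text{ is main and }\kappa_3=t'']$. This product is affine by Lemma 5. □

For given $\kappa$ and $\mu$, the circuit and rules 1–5 make sense for every assignment $\xi$, whether or not $\mu$ allows it. We define the *standard permutation* $\pi(\kappa,\mu,\xi)$ by giving real positions to the departments, which are numbered $1,\dots,n$.

- Marker $c_t$ is at $t$.
- Switch $a$ is at $-a$ if its value is 0, and at $R+a$ otherwise.
- An item $z$ in bin $t$ is at $t-1+z/(n+1)$. The exception is the bins $B^-_j$, where it is at $t-z/(n+1)$.

If $(\kappa,\mu,\xi)$ is a state, this permutation realizes it.

**Lemma 7.** *Let $g$ be an affine function of $\lambda$. Then $g_{\kappa\mu}(\xi)=g(\pi(\kappa,\mu,\xi))$ is a multilinear polynomial of degree at most two in the free bits. The coefficient of a product of two distinct free bits does not depend on $\mu$. If both are helper bits, it does not depend on $\kappa$ either.*

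**Proof.** We give each department a *range*. For a switch $a$ it is $[-a,R+a]$. For an item of $Z$ in some $I\times Z_j$, it is the interval between its positions in $B^-_j$ and $B^+_j$. For any other department it is its position, which does not depend on $\xi$.

Any two ranges are disjoint, or one lies in the interior of the other. For fixed $\kappa$, only the ranges of the items of $Y$ depend on $\mu$. These always lie inside the ranges of all switches and are disjoint from all other ranges. So the containments between ranges do not depend on $\mu$.

Let $s(x,z)=1$ if $x$ is right of $z$, and $s(x,z)=-1$ otherwise. If the two ranges are disjoint, $s(x,z)$ does not depend on $\xi$. If they are nested, $s(x,z)$ is determined by the endpoint at which the department with the larger range stands. For fixed $\kappa$, there are therefore two possibilities:

- $s(x,z)$ is independent of $\xi$ for every $\mu$;
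- $s(x,z)=\pm(2\xi_a-1)$, where the free bit $a$ and the sign do not depend on $\mu$.

The second case occurs with a helper bit $a$ exactly when the larger range is that of the input switch $a$. This condition and the sign do not depend on $\kappa$. All claims now follow from $\lambda_{xyz}=\frac12\big(1-s(x,z)s(y,z)\big)$. □

## 5. Number of facets

In this section, we construct many faces of $F$ and show that a suitable facet through one of them contains few of the others. We then prove a matching upper bound.

Take $\theta\in\{0,\dots,b-2\}^I$ and an ordering $\sigma(1),\dots,\sigma(m)$ of $I$. The corresponding *staircase* consists of the $m+1$ points obtained from $\theta$ by adding 1 to the coordinates $\sigma(1),\dots,\sigma(s)$, for $s=0,\dots,m$. Staircases are the vertex sets of the simplices in Freudenthal's triangulation [12], and there are $(b-1)^m\,m!$ of them. A *scheme* $\Sigma$ assigns a staircase $\Sigma_\kappa$ to each pattern $\kappa$.

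**Lemma 8.** *For every scheme $\Sigma$ there is a function $f$, affine and nonnegative on $F$, with the following properties.*

*(i) At every permutation realizing an $h$-test state, $f=L_h(L_h-1)$.*

*(ii) At every permutation realizing a main state with pattern $\kappa$ and $u\in\Sigma_\kappa$, $f=0$.*

**Proof.** For a pattern $\kappa=(X,Y,Z,S_X,S_Y,S_Z)$ and $i\in I$, let

$$\Phi_{\kappa i}=\sum_{x\in X}\ \sum_{y\in Y}\ \sum_{z=(i,v)\in Z}\chi_{S_X}(x)\chi_{S_Y}(y)\chi_{S_Z}(v)\,\lambda_{yzx},$$

where the last sum runs over $v\in\{0,1\}^\omega$. Define also

$$\Psi_\ell=\sum_{i}\Big(\sum_{j\ne j'}2^{j+j'}\beta^\ell_{ij}\beta^\ell_{ij'}+[\mu\text{ is main}]\sum_j4^j\beta^\ell_{ij}\Big),$$

$$\Theta_h=V_h(2D_h+V_h-1)+[\mu\text{ is an }h\text{-test}]\Big(\sum_{i,j}4^j\beta_{ij}-D_h\Big).$$

The sum over $j\ne j'$ runs over ordered pairs. We take

$$f=\sum_{\kappa,i}A_{\kappa i}\Phi_{\kappa i}+\sum_\ell K_\ell\Psi_\ell+\sum_h\Theta_h-2\sum_{\{i,i'\}\subseteq I}u_iu_{i'}+\sum_\kappa C_\kappa1_\kappa,\tag{7}$$

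with real numbers $A_{\kappa i},K_\ell,C_\kappa$ to be chosen. By Lemma 6, $f$ is affine on $F$.

At a vertex of $F$, items of different groups lie in different bins. Hence each $\Phi_{\kappa i}$ depends only on the state. If one of the three groups of $\kappa$ is in its home bin, then $\lambda_{yzx}$ does not depend on which member of that group is taken. The corresponding character sums to zero, and $\Phi_{\kappa i}=0$.

*Test states.* Consider the mode $(h,i,j,i',j')$. Only two groups are away from home, so the first sum in (7) vanishes. Each number $u_{i''}$ has at most one nonzero digit, so all $\Psi_\ell$ vanish. So do all $1_\kappa$, and all $\Theta_{h'}$ with $h'\ne h$. Finally, $D_h=u_i-u_{i'}$ gives

$$D_h^2=4^j\beta_{ij}+4^{j'}\beta_{i'j'}-2u_iu_{i'}.$$

Therefore $f=V_h(2D_h+V_h-1)+D_h^2-D_h=L_h(L_h-1)$. This proves (i), and $f\ge0$ at these states because $L_h$ is an integer.

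*Main states.* Consider the pattern $\kappa=(X,Y,Z,S_X,S_Y,S_Z)$, of level $\ell$. All $\Theta_h$ vanish, $\Psi_\ell=\sum_iu_i^2$, and the other $\Psi_{\ell'}$ vanish. A function $\Phi_{\kappa'i}$ can be nonzero only if the groups of $\kappa'$ are $(X,Y,Z)$ or $(Y,X,Z)$. In the second case its pivots lie in $Y$. No item passes an item of $Y$ when the bits change, so $\Phi_{\kappa'i}$ is constant.

Now let $\kappa'=(X,Y,Z,S'_X,S'_Y,S'_Z)$. Raising $\beta_{ij}$ from 0 to 1 moves the items $z\in\{i\}\times Z_j$ across the items $x\in X_j$. For such $z$ and $x$, the variable $\lambda_{yzx}$ increases by 1 if $y\in Y_j$, and decreases by 1 otherwise. Since $\chi_{S'_Y}$ sums to zero over $Y$, the function $\Phi_{\kappa'i}$ changes by

$$2\,\chi_{S'_X}(X_j)\,\chi_{S'_Y}(Y_j)\,\chi_{S'_Z}(Z_j).$$

The functions $\Phi_{\kappa'i'}$ with $i'\ne i$ do not change. By (5), the displayed number is zero unless $\kappa'=\kappa$ or $\ell(\kappa')<\ell$. For $\kappa'=\kappa$ it equals $2^j\nu$, where $\nu=2^{1+2r+\omega-\ell}$. Hence

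$$f=C_\kappa+E_\kappa+\sum_i\big(K_\ell u_i^2+\nu A_{\kappa i}u_i+e_{\kappa i}(u_i)\big)-2\sum_{\{i,i'\}}u_iu_{i'}.$$

Here $E_\kappa$ is a constant determined by the $A$'s. The function $e_{\kappa i}$ is determined by the $A_{\kappa'i}$ with $\ell(\kappa')<\ell$.

Let $\Sigma_\kappa$ be given by $\theta$ and $\sigma$. Put $\bar u=u-\theta$ and

$$\bar e_i(t)=e_{\kappa i}(\theta_i+t)-(1-t)\,e_{\kappa i}(\theta_i)-t\,e_{\kappa i}(\theta_i+1),$$

so that $\bar e_i(0)=\bar e_i(1)=0$. Then $f$ is the sum of a constant and

$$\sum_i\big(K_\ell\bar u_i(\bar u_i-1)+\alpha_i\bar u_i+\bar e_i(\bar u_i)\big)-2\sum_{\{i,i'\}}\bar u_i\bar u_{i'},\tag{8}$$

where

$$\alpha_i=\nu A_{\kappa i}+K_\ell(2\theta_i+1)+e_{\kappa i}(\theta_i+1)-e_{\kappa i}(\theta_i)-2\sum_{i'\ne i}\theta_{i'}.\tag{9}$$

We want $\alpha_{\sigma(s)}=2(s-1)$ for $s=1,\dots,m$. Suppose that this holds, and that $\bar u\in\{0,1\}^I$ has $s$ ones. Then (8) equals $\sum_i\alpha_i\bar u_i-s(s-1)$. This is nonnegative, and it is zero on the staircase. If instead $\bar u\notin\{0,1\}^I$, then $K_\ell$ has coefficient at least 2 in (8).

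We now make the choices by increasing level. At level $\ell$, the functions $\bar e_i$ are already fixed. Choose $K_\ell$ so large that (8), with the desired $\alpha_i$, is nonnegative for all patterns of this level and all $u\in\{0,\dots,b-1\}^I$. This is possible because there are only finitely many cases. Then solve (9) for the $A_{\kappa i}$ of this level. When all levels are done, choose each $C_\kappa$ so that $f$ equals (8) on the main states with pattern $\kappa$. This proves (ii) and the nonnegativity of $f$. □

The next lemma is a facet property of a hypermetric inequality, written in 0/1 variables. We include a proof for the weights that we need.

**Lemma 9.** *Let $L(\xi)=\sum_{a\in E}w_a\xi_a$. Suppose that every weight has the form $\pm2^j$ with $0\le j<J$, and that each of these values occurs at least twelve times. If a polynomial $g$ of degree at most two vanishes at all $\xi\in\{0,1\}^E$ with $L(\xi)\in\{0,1\}$, then $g=\gamma L(L-1)$ on $\{0,1\}^E$ for some real $\gamma$.*

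**Proof.** Call $v\in\{0,\pm1\}^E$ *small* if it has at most three nonzero entries. We use the following observation.

$(*)$ Let $E'\subseteq E$ omit at most three elements. If $y\in\mathbb R^{E'}$ is orthogonal to all small $v$ supported in $E'$ with $L(v)=0$, then $y$ is proportional to $w$ on $E'$.

Indeed, vectors with two nonzero entries show that $y_a/w_a$ depends only on $|w_a|$. The relations $2^j=2^{j-1}+2^{j-1}$ then show that it is constant.

Let $v,v'$ be small, with disjoint supports, $L(v)=0$ and $L(v')\in\{0,1\}$. For each index at which $v$ or $v'$ equals $-1$, choose a separate partner of opposite weight outside both supports. Twelve copies of each weight suffice for this. Let $\xi$ be the indicator vector of these indices and their partners. Then $\xi$, $\xi+v$, $\xi+v'$ and $\xi+v+v'$ are 0/1 vectors with $L\in\{0,1\}$, so $g$ vanishes at all four.

Let $Q_{aa'}=Q_{a'a}$ be the coefficient of $\xi_a\xi_{a'}$ in $g$. Taking the alternating sum over the four points gives

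$$\sum_{a\ne a'}Q_{aa'}v_av'_{a'}=0.\tag{10}$$

Fix $v$, and put $y_{a'}=\sum_aQ_{aa'}v_a$ for $a'$ outside the support of $v$. By (10) and $(*)$, $y$ is proportional to $w$. Taking for $v'$ a unit vector of weight 1 shows that $y=0$.

Now fix $a'$ and apply $(*)$ to $(Q_{aa'})_{a\ne a'}$. We get $Q_{aa'}=\gamma_{a'}w_a$ for some $\gamma_{a'}$. By symmetry, $Q_{aa'}=2\gamma w_aw_{a'}$ for a single $\gamma$.

Thus $g-\gamma L(L-1)$ is affine on the cube, and it vanishes wherever $L\in\{0,1\}$. Its constant term is zero. The construction above with $v=0$ shows that its coefficient vector is orthogonal to every small $v'$ with $L(v')\in\{0,1\}$. By $(*)$ and a unit vector of weight 1, this coefficient vector is zero. □

Fix the standard permutation $\pi^*$ of some $h$-test state with $L_h=2$. For example, set two helper bits of weight 1 to one and all other free bits to zero.

**Lemma 10.** *Let $g$ be an affine function that is nonnegative on $conv(P^1)$ and positive at $\pi^*$. Suppose that, for every $h$, it vanishes at all permutations realizing $h$-test states with $L_h\in\{0,1\}$. Then, for each pattern $\kappa$, the vectors $u$ for which $g$ vanishes at the standard permutation of the corresponding main state form a chain in the coordinatewise order.*

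**Proof.** Take a pattern $\kappa$ and a test mode $\mu=(h,i,j,i',j')$. Restrict $g_{\kappa\mu}$ to the allowed bits, setting the others to zero. By Lemma 9, the restriction is $\gamma L_h(L_h-1)$ for some $\gamma$.

The coefficient of the product of two bits $a,a'\in W_h$ is $2\gamma w_aw_{a'}$. By Lemma 7, $\gamma$ therefore depends only on $h$. The coefficient of $\beta_{ij}\beta_{i'j'}$ is

$$-2\gamma\,2^{j+j'},\tag{11}$$

and by Lemma 7 it is the same in every mode. The pair $i=(0,\dots,0)$, $i'=(1,\dots,1)$ occurs in an $h$-test for every $h$. So $\gamma$ does not depend on $h$ either. Since $g(\pi^*)>0$, we have $\gamma>0$.

Any two distinct elements of $I$ differ in some coordinate. Hence (11) holds for all $i\ne i'$ and all $j,j'$, also in the main mode. On the standard permutations of the main states with pattern $\kappa$, it follows that

$$g(u)=\sum_i\psi_i(u_i)-2\gamma\sum_{\{i,i'\}}u_iu_{i'}$$

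for some functions $\psi_i$.

Suppose that $g(u)=g(u')=0$ with $u$ and $u'$ incomparable. Let $u\wedge u'$ and $u\vee u'$ be their coordinatewise minimum and maximum. The terms $\psi_i$ cancel in $g(u\wedge u')+g(u\vee u')-g(u)-g(u')$, and we obtain

$$g(u\wedge u')+g(u\vee u')=-2\gamma\Big(\sum_i\max(u_i-u'_i,0)\Big)\Big(\sum_i\max(u'_i-u_i,0)\Big)<0.$$

This contradicts $g\ge0$. □

The last lemma gives the upper bound. We state it so that it also applies to projections.

**Lemma 11.** *A 0/1 polytope with at most $n!$ vertices and dimension $1\le\delta\le n''$ has at most $n^{2\delta}\,2^{O(n^3\log\log n)}$ facets, with an absolute implied constant.*

**Proof.** By deleting coordinates, we may assume that the polytope $Q$ is full dimensional in $\mathbb R^\delta$. Triangulate it without new vertices. Every simplex has volume at least $1/\delta!$, and every facet of $Q$ contains a facet of a simplex. So $Q$ has at most $(\delta+1)!\,\mathrm{vol}(Q)$ facets.

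Each $x\in Q$ is the mean of a random vertex. The average of $s$ independent copies of that vertex has expected squared distance at most $\delta/(4s)$ from $x$. Hence $Q$ is covered by at most $(n!)^s$ balls of squared radius $\delta/(4s)$. Each ball has volume at most $(\pi e/(2s))^{\delta/2}\le(5/s)^{\delta/2}$.

Take $s=\lceil n^2/\log n\rceil$. Then $(n!)^s=2^{O(n^3)}$ and $(5/s)^{\delta/2}\le n^{-\delta}(5\log n)^{\delta/2}$. Since $(\delta+1)!\le n^{3\delta}$, the claim follows. □

**Theorem 12.** *As $n\to\infty$, the number of facets of $conv(P^1)$ is $n^{(2/3+o(1))n^3}$.*

**Proof.** The upper bound is Lemma 11 with $\delta=n''$.

For the lower bound, take a scheme $\Sigma$ and the function $f$ of Lemma 8. The zero set of $f$ in $F$ is a face of $conv(P^1)$. It does not contain $\lambda^{\pi^*}$, because $f(\pi^*)=2$. A proper face is the intersection of the facets containing it. So some facet contains this face but not $\lambda^{\pi^*}$. Assign one such facet to $\Sigma$.

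Consider a facet that has been assigned to some scheme, and let $g\ge0$ define it. By Lemma 8(i), $g$ satisfies the hypotheses of Lemma 10. We thus obtain one chain for each pattern $\kappa$. By Lemma 8(ii), this chain contains $\Sigma_\kappa$ for every scheme $\Sigma$ assigned to the facet.

A chain has at most one point with any given coordinate sum. A staircase has one point with each of the sums $\sum_i\theta_i,\dots,\sum_i\theta_i+m$. So a staircase inside a given chain is determined by $\sum_i\theta_i$, which takes at most $mb$ values. The facet is therefore assigned to at most $(mb)^M$ schemes, and the number of facets is at least

$$\left(\frac{(b-1)^m\,m!}{mb}\right)^M.$$

By (6), the logarithm of this number is

$$mM\big(\log b+\log m-O(1)\big)=\left(\tfrac13-o(1)\right)n^3\big(2\log n-O(\omega)\big)=\left(\tfrac23-o(1)\right)n^3\log n.\qquad\square$$

**Corollary 13.** *Fix $0<\varepsilon<1$. There is $c>0$ such that, for large $n$, at most a fraction $n^{-cn^3}$ of the facets of $conv(P^1)$ can be defined by an inequality with at most $(1-\varepsilon)n''$ nonzero coefficients. The same holds for inequalities with at most $(1-\varepsilon)n$ pivots.*

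**Proof.** There are $2^{O(n^3)}$ sets of variables. By Lemmas 1 and 11, a set of at most $(1-\varepsilon)n''$ variables supports at most $n^{(2(1-\varepsilon)/3+o(1))n^3}$ facets. Theorem 12 gives the first claim.

An inequality with at most $(1-\varepsilon)n$ pivots uses no variable from at least $\binom{\lceil\varepsilon n\rceil}{3}$ triples. Using (1), we can rewrite it with at most two variables from each remaining triple. For large $n$ it then has at most $(1-\varepsilon^3/2)n''$ nonzero coefficients, and the first claim applies. □

## 6. Conclusions

For $n\ge4$, the single-pivot facets of the triplet polytope are exactly the facets of the corresponding cut polytopes other than the perimeter inequalities. The facets of Sanjeevi and Kianfar are one family among them. The whole polytope has $n^{(2/3+o(1))n^3}$ facets, which is $D^{(2/3+o(1))D}$ in terms of its dimension $D$. A complete linear description in the triplet variables needs that many inequalities, and almost all of them have nearly every department as a pivot.

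The count is asymptotic, and it gives neither closed formulas for the new facets nor a separation method. Two natural next steps are to characterize the facets with two pivots and to find multi-pivot families that are useful in a cutting plane algorithm.
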